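# Self-Scaling Alternating Minimization: Accuracy at Every Agent in Polylogarithmically Many Iterations, with an Application to Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations a network of $M$ agents needs until the optimality conditions of a constrained convex problem hold to a tolerance $\epsilon$ at every agent. We show that the alternating minimization algorithm (AMA), its accelerated variant, and ADMM with any constant penalty can need polynomially many iterations in $M$, even for well-conditioned quadratic costs on a graph of logarithmic diameter. We then propose a self-scaling AMA that needs $O(\epsilon^{-1}\log M\log(M/\epsilon))$ iterations on every graph. Each iteration consists of one local minimization and two exchanges between neighbours. The result holds for arbitrary compact convex local constraints. It requires no constraint qualification, multiplier bound or spectral gap, and the convexity modulus enters only through a logarithm. The local solutions may carry persistent errors within a logarithmic factor of $\epsilon$, so a fixed number of local iterations can be certified off-line. On graphs of polynomial growth the bound is independent of $M$. Finally, we prove that every distributed algorithm needs $\Omega(\epsilon^{-1}\log(\epsilon M))$ exchanges. For $M\ge\epsilon^{-2}$ the method is therefore optimal up to one logarithmic factor.

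## I. Introduction

Splitting methods such as the alternating minimization algorithm (AMA) [2], its fast variant (FAMA) [3] and the alternating direction method of multipliers (ADMM) [4] solve a network-wide problem through small local problems coordinated by Lagrange multipliers. The time per iteration does not depend on the size of the network. Whether these methods scale is therefore decided by their iteration count.

This question is central to distributed model predictive control (MPC), where the iteration must stop within one sampling period. Each agent then applies its own input, so accuracy on average over the network is not sufficient. What is needed is an iteration count, known in advance, after which every agent is accurate. It should tolerate inexact local solutions, and it should grow slowly with the number of agents $M$.

In [1], Pu, Jones and Zeilinger derived complexity bounds for inexact AMA and FAMA and certified the number of local iterations. Related results for inexact dual methods are given in [5] and [6]. Bounds of this type contain global quantities, such as the Euclidean norm of an optimal multiplier, which grow polynomially with $M$. The optimal method for reducing a gradient norm [7], applied to the dual problem, guarantees our criterion after $O(\sqrt M/\epsilon)$ iterations. The optimal decentralized methods in [8] and [9] treat unconstrained or affinely constrained problems, and their rates depend on spectral condition numbers.

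In [10], the authors observed on a power network benchmark that the number of iterations needed to make the maximum norm of the optimality residual small does not grow with $M$. A possible explanation is the exponential decay of sensitivity proved in [11]. That result requires uniformly independent active constraints, which is difficult to verify for all initial states of an MPC problem.

The closest results on the maximum norm come from theoretical computer science. In [12], Sherman solved bilinear games between a box and a simplex in $O(\epsilon^{-1})$ iterations up to logarithms; see also [13], and [14] for a high-accuracy solver for regularized games. These methods are centralized. For the unregularized problem they control the largest constraint violation and the total cost, which allows a fraction of the agents to remain far from optimal. In [15], local optima of discrete potential functions are found in polylogarithmically many rounds, with unrestricted messages and local computation.

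The contributions of this paper are as follows.

- We propose the self-scaling AMA. On every graph it makes the optimality residual of every agent at most $\epsilon$ after
$$K=\left\lceil \frac{12}{\epsilon}\,\ln(6M)\,\ln\frac{81M\Gamma}{\sigma\epsilon^2}\right\rceil$$
iterations. Here $\sigma$ is the convexity modulus, $\Gamma$ bounds the range of one local cost, and $\epsilon$ is relative to the size of the local constraint sets. An optimal multiplier need not exist.
- We show that $M$ can be replaced by a weighted count of nearby agents. On lattices of fixed dimension this gives $O(\epsilon^{-1}\log^2(2/\epsilon))$ iterations, regardless of their size.
- We allow bounded, non-vanishing local errors, and certify a fixed number of local projected-gradient steps.
- We prove a lower bound of order $\epsilon^{-1}\log(\epsilon M)$ for all distributed algorithms.
- We prove that AMA can need $\Omega(M^{1-40\epsilon})$ iterations, and FAMA and ADMM $\Omega(M^{1/2-20\epsilon})$. The improvement is thus a property of the algorithm and cannot be obtained by a sharper analysis of these methods.

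Three known ideas enter the construction. Scaling a primal proximal term by dual weights is the idea behind the area-convex regularizer of [12]. Exponential functions of the constraint violation are classical in multiplier methods [16]. Maintaining a gap inequality while smoothing parameters shrink goes back to [17]. The proofs below do not use results from these works.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $F^\star$ is the conjugate of a convex function $F$. We use the smooth function $\chi(y)=\cosh\|y\|$. Its gradient is parallel to $y$ and has norm $\sinh\|y\|\le\chi(y)$. The eigenvalues of its Hessian are $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, so $\nabla^2\chi\preceq\chi I$. Moreover, $\chi(y+a)\le e^{\|a\|}\chi(y)$. Since $\int_0^1(1-s)e^s\,ds<1$, Taylor's formula gives
$$\chi(y+a)\le\chi(y)+\langle\nabla\chi(y),a\rangle+\chi(y)\|a\|^2\qquad\text{for }\|a\|\le1.\tag{1}$$

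### B. Distributed optimization problem

We use the formulation of [1]. The agents are the $M$ vertices of a connected undirected graph with distance $\operatorname{dist}$. The set $\mathcal N_i$ consists of $i$ and its neighbours. Agent $j$ owns a vector $v_j$, and each $i\in\mathcal N_j$ keeps a copy $z_{ij}$ of it. Let $z_i=(z_{ij})_{j\in\mathcal N_i}$ and $E_iv=(v_j)_{j\in\mathcal N_i}$. Stacking over $i$ gives $z$ and $Ev$.

**Problem II.1.**
$$\min_{z,v}\ \sum_{i=1}^M f_i(z_i)\qquad\text{s.t.}\quad z_i\in\mathbb C_i,\quad z_i=E_iv,\quad i=1,\dots,M.$$

Let $\mathbb C=\prod_i\mathbb C_i$. The vector $S_jz=(z_i)_{i\in\mathcal N_j}$ collects what agent $j$ knows after one exchange. For a vector $p$ of this shape, $[p]_i$ is the block belonging to agent $i$.

Let $\Pi_j$ act on such vectors by subtracting from the copies of $v_j$ their mean and setting all other entries to zero. This is an orthogonal projector. Define
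$$D_j=\Pi_jS_j,\qquad Q_j=(I-\Pi_j)S_j .$$
Thus $D_jz$ is the disagreement about $v_j$, and $D_jE=0$.

**Assumption II.2.**

- Each $\mathbb C_i$ is compact and convex. On $\mathbb C_i$, the function $f_i$ is continuous and $\sigma$-strongly convex, and $\max f_i-\min f_i\le\Gamma$, where $\sigma,\Gamma>0$.
- There is a feasible point $z^\circ=Ev^\circ\in\mathbb C$. It need not be known.
- The variables are scaled so that $\|S_jz\|\le\frac12$ for all $z\in\mathbb C$ and all $j$.

The last condition is a choice of units. If $\|z_i\|\le R$ on $\mathbb C_i$ and $|\mathcal N_i|\le d$, it suffices to divide all variables by $2R\sqrt d$.

Let $F_i$ equal $f_i$ on $\mathbb C_i$ and $+\infty$ elsewhere, and let $F=\sum_iF_i$. The local problem of AMA has the solution
$$z_i^\star(\lambda_i)=\operatorname*{argmin}_{z_i\in\mathbb C_i}\{f_i(z_i)-\langle\lambda_i,z_i\rangle\}=\nabla F_i^\star(\lambda_i).$$
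By strong convexity,
$$F_i(z_i)+F_i^\star(\lambda_i)-\langle\lambda_i,z_i\rangle\ge\tfrac\sigma2\|z_i-z_i^\star(\lambda_i)\|^2.\tag{2}$$

**Definition II.3.** A multiplier $\lambda$ is an *$\epsilon$-solution* if
$$E^T\lambda=0\qquad\text{and}\qquad\|D_jz^\star(\lambda)\|\le\epsilon\quad\text{for every agent }j.$$

At an $\epsilon$-solution all optimality conditions hold exactly, except that the copies of each variable may deviate from their mean by $\epsilon$. The next proposition states what this certifies.

**Proposition II.4.** Let $\lambda$ be an $\epsilon$-solution and $z=z^\star(\lambda)$. Let $v_j$ be the mean of its copies and $r=z-Ev$, so that $\|r_{ij}\|\le\epsilon$.

1. The vector $v$ is exactly optimal for Problem II.1 with the translated data $f_i(\cdot+r_i)$ and $\mathbb C_i-r_i$.
2. Suppose that $|\mathcal N_i|\le d$ and that each $\mathbb C_i$ contains the ball of radius $\varrho\ge\epsilon\sqrt d$ around $z_i^\circ$. Then $F(z)$ differs from the optimal value of Problem II.1 by at most $M\Gamma\epsilon\sqrt d/\varrho$.

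*Proof.* Since $\lambda\in\partial F(z)$, every $v'$ satisfies $F(Ev'+r)\ge F(z)+\langle\lambda,E(v'-v)\rangle=F(z)$. This proves the first claim.

The function $\Psi(s)=\inf_{v'}F(Ev'+s)$ is convex, its finite values differ by at most $M\Gamma$, and $\Psi(r)=F(z)$. With $t=\epsilon\sqrt d/\varrho$, it is finite at $\pm r/t$. Convexity gives
$$t\big(\Psi(0)-\Psi(-r/t)\big)\le\Psi(r)-\Psi(0)\le t\big(\Psi(r/t)-\Psi(0)\big).\qquad\blacksquare$$

**Remark II.5.** The distance of every agent to the exact optimizer cannot be certified quickly under Assumption II.2. On a path with constraints $v_i=v_{i+1}$, where the first agent fixes the common value, the last agent needs $M-1$ exchanges to learn that value.

### C. AMA, FAMA and ADMM

The three standard methods use the update
$$\lambda^k=\lambda^{k-1}+\tau(Ev^k-z^k),\tag{3}$$
where $v^k_j$ is the mean of its copies in $z^k$.

- In AMA, $z^k=z^\star(\lambda^{k-1})$ and $0<\tau\le\sigma$.
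- FAMA takes the same step from $\hat\lambda^{k-1}$ in place of $\lambda^{k-1}$, where $\hat\lambda^k=\lambda^k+\frac{k-1}{k+2}(\lambda^k-\lambda^{k-1})$ for $k\ge1$.
- In ADMM, $\tau>0$ is arbitrary and $z^k$ minimizes $F(z)-\langle\lambda^{k-1},z\rangle+\frac\tau2\|z-Ev^{k-1}\|^2$.

We start all three at $\lambda^0=\hat\lambda^0=0$ and $v^0=0$.

## III. Self-scaling alternating minimization algorithm

### A. The algorithm

Algorithm 1 adds proximal terms to the local problems of AMA, as ADMM does. Each agent $j$ computes its own weight $w_j$, which also sets its multiplier step. The weight is exponential in the accumulated disagreement $y_j$, so a large multiplier can be built in logarithmically many steps. A second state $q_j$ rescales the proximal centre when the weight changes. The analysis will show that the weights decay geometrically, so the local problems approach those of AMA.

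---

**Algorithm 1** Self-scaling AMA with local errors $\delta_i^k$

**Require:** $\gamma\in(0,\frac12]$. Set $m_k=(1-\gamma)^k\,\Gamma/\gamma$, $\lambda^0=0$ and $y_j^0=q_j^0=0$.

**For** $k=0,1,2,\dots$

1. Agent $j$ computes and sends to its neighbours
$$w_j^k=\sqrt{\|q_j^k\|^2+m_k^2\,\chi(y_j^k)},\qquad p_j^k=\gamma y_j^k+\frac{q_j^k}{w_j^k}-\frac{m_k^2\,\nabla\chi(y_j^k)}{2(w_j^k)^2}.$$
2. Agent $i$ computes and sends to its neighbours
$$\tilde z_i^k=\operatorname*{argmin}_{z_i\in\mathbb C_i}\Big\{f_i(z_i)-\langle\lambda_i^k,z_i\rangle+\sum_{j\in\mathcal N_i}\frac{w_j^k}2\big\|z_i-[p_j^k]_i\big\|^2\Big\}+\delta_i^k.$$
3. Agent $j$ sets $u_j^k=w_j^k(p_j^k-S_j\tilde z^k)$ and
$$y_j^{k+1}=(1-\gamma)y_j^k+D_j\tilde z^k,\qquad q_j^{k+1}=w_j^kQ_j\tilde z^k-\gamma q_j^k.$$
4. Agent $i$ sets $\lambda_i^{k+1}=\lambda_i^k+\gamma\sum_{j\in\mathcal N_i}[\Pi_ju_j^k]_i$.

---

The data for Step 4 can be sent with the next message of Step 1, so an iteration needs two exchanges. No network-wide sum or maximum is computed.

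**Assumption III.1.** For all $k$ and $j$, $\tilde z^k\in\mathbb C$ and $\|S_j\delta^k\|\le\bar\delta$.

Write $\alpha=1-\gamma$. Step 4 reads $\lambda^{k+1}=\lambda^k+\gamma\sum_jD_j^Tu_j^k$. By induction,
$$E^T\lambda^k=0,\qquad\Pi_jy_j^k=y_j^k,\qquad\Pi_jq_j^k=0,\qquad\|\gamma y_j^k\|\le\tfrac12.\tag{4}$$

The following lemma is the reason for the form of Step 1. It shows that $w_j$ is a storage function for agent $j$, whatever points of $\mathbb C$ its neighbours return.

**Lemma III.2.** Under Assumptions II.2 and III.1, $\|u_j^k\|\le2w_j^k$ and
$$\langle u_j^k,\;S_j\tilde z^k-\gamma y_j^{k+1}\rangle\le\alpha w_j^k-w_j^{k+1}.$$

The proof is given in Section VI-A.

### B. Complexity upper bound

Fix an agent $o$ and a number $\theta\ge0$. Both are used only in the analysis. Define
$$\phi_i=(1+\theta)^{-\operatorname{dist}(o,i)},\qquad M_\theta(o)=\sum_i\phi_i\le M,\qquad\eta=5\theta+12\bar\delta.$$

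Let $z^k=\tilde z^k-\delta^k$ be the exact minimizer in Step 2, and define
$$\bar z^0=z^\circ,\qquad\bar z^{k+1}=\alpha\bar z^k+\gamma z^k,\qquad\bar g^k=\lambda^k-\gamma\sum_jS_j^Tq_j^k.$$
Then $\bar z^k\in\mathbb C$. We have $D_j\bar z^0=0$ and
$$D_j\bar z^{k+1}-\gamma y_j^{k+1}=\alpha(D_j\bar z^k-\gamma y_j^k)-\gamma D_j\delta^k,$$
so that
$$\|D_j\bar z^k-\gamma y_j^k\|\le\bar\delta.\tag{5}$$

The Lyapunov function is
$$V^k=\sum_i\phi_i\,(e_i^k+\gamma w_i^k),\qquad e_i^k=F_i(\bar z_i^k)+F_i^\star(\bar g_i^k)-\langle\lambda_i^k,\bar z_i^k\rangle.$$

**Lemma III.3.** If Assumptions II.2 and III.1 hold and $\theta\le\frac1{20}$, then
$$V^k\ge\frac\sigma2\sum_i\phi_i\|\bar z_i^k-z_i^\star(\lambda_i^k)\|^2+\frac{19}{40}\,\gamma\sum_j\phi_jw_j^k,\tag{6}$$
$$V^{k+1}\le(\alpha+\eta)V^k.\tag{7}$$

The proof is given in Section VI-B. We can now state the main result.

**Theorem III.4.** Let Assumptions II.2 and III.1 hold, and let $\eta=5\theta+12\bar\delta\le\gamma/2$. For every agent $o$, every $N\ge M_\theta(o)$ and every $k\ge0$, the iterates of Algorithm 1 satisfy $E^T\lambda^k=0$ and
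$$\|D_oz^\star(\lambda^k)\|\le2\gamma\ln(6N)+3\sqrt{\frac{N\Gamma}\sigma}\;e^{-\gamma k/4}+4\gamma k\eta+\bar\delta.\tag{8}$$

*Proof.* The condition on $\eta$ implies $\theta\le\frac1{20}$. At the start, $e_i^0=f_i(z_i^\circ)-\min_{\mathbb C_i}f_i\le\Gamma$ and $\gamma w_i^0=\Gamma$. By (7),
$$V^k\le2N\Gamma(\alpha+\eta)^k.$$

We have $\phi_o=1$ and $\gamma w_o^k\ge\Gamma\alpha^k\sqrt{\chi(y_o^k)}$. The second term in (6) and $\alpha\ge\frac12$ therefore give
$$\sqrt{\chi(y_o^k)}\le\tfrac{80}{19}N(1+2\eta)^k.$$
Since $e^{\|y\|}\le2\chi(y)$ and $2(80/19)^2<36$, it follows that
$$\|y_o^k\|\le2\ln(6N)+4\eta k.\tag{9}$$

Next, $\phi_i\ge\frac{20}{21}$ on $\mathcal N_o$, and $\alpha+\eta\le e^{-\gamma/2}$. The first term in (6) gives
$$\|S_o(\bar z^k-z^\star(\lambda^k))\|\le3\sqrt{N\Gamma/\sigma}\;e^{-\gamma k/4}.\tag{10}$$

By (5),
$$\|D_oz^\star(\lambda^k)\|\le\gamma\|y_o^k\|+\bar\delta+\|S_o(\bar z^k-z^\star(\lambda^k))\|.$$
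Inserting (9) and (10) proves (8). $\blacksquare$

**Corollary III.5.** Let Assumptions II.2 and III.1 hold. Let $0<\epsilon\le1$, and enlarge $\Gamma$ if necessary so that $\Gamma\ge\sigma\epsilon^2$. For $N\ge1$ set
$$T=\ln\frac{81N\Gamma}{\sigma\epsilon^2},\qquad\theta=\frac\epsilon{500T},\qquad\gamma=\frac\epsilon{6\ln(6N)},\qquad K=\left\lceil\frac{12\,T\ln(6N)}\epsilon\right\rceil.$$
If $\bar\delta\le\theta$ and $\max_oM_\theta(o)\le N$, then $\lambda^K$ is an $\epsilon$-solution. The choice $N=M$ is admissible on every graph.

*Proof.* Since $T\ge\ln(6N)$, we have $\eta\le17\theta\le\gamma/2$, and Theorem III.4 applies. The first term in (8) equals $\epsilon/3$. The second is at most $\epsilon/3$, because $\gamma K\ge2T$. Finally, $\gamma K\le2T+\gamma$, $\gamma<\frac1{10}$ and $T>4$. The last two terms are therefore at most $(136T+8)\theta\le138T\theta<\epsilon/3$. $\blacksquare$

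**Corollary III.6.** Suppose every ball of radius $r$ in the graph contains at most $c(1+r)^p$ agents. Then Corollary III.5 applies with
$$K=O\big(\epsilon^{-1}\log^2(2/\epsilon)\big),\qquad\theta=\Omega\big(\epsilon/\log(2/\epsilon)\big).$$
The constants depend only on $c$, $p$ and $\Gamma/\sigma$.

*Proof.* For $0<\theta\le1$,
$$M_\theta(o)\le c\sum_{r\ge0}(1+r)^p(1+\theta)^{-r}\le c'\theta^{-p-1},$$
with $c'$ depending only on $c$ and $p$. It thus suffices that $N\ge c'(500T/\epsilon)^{p+1}$. Since $T$ is logarithmic in $N/\epsilon$, this holds for $N=c''\epsilon^{-p-2}$ with $c''$ sufficiently large. $\blacksquare$

### C. Discussion: bounded errors and conditioning

**Remark III.7.** For bounded errors, [1, Section III-C] obtains a neighbourhood of the solution when the dual is strongly convex, and a bound that diverges with $k$ for FAMA in general. The error term in (8) also increases with $k$, but only through $\gamma k$, which is about $2T$ at the certified iteration. Persistent errors therefore cost only a logarithmic factor in the final accuracy. We make no claim for $k\to\infty$ with fixed $\gamma$ and $\bar\delta>0$.

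**Remark III.8.** The modulus $\sigma$ enters $K$ only through a logarithm. Costs that are merely convex, such as linear costs, can therefore be treated by adding a very small quadratic term.

## IV. Self-scaling AMA for distributed MPC

### A. Application: distributed model predictive control

Consider the coupled dynamics
$$x_i(t+1)=\sum_{j\in\mathcal N_i}\big(A_{ij}x_j(t)+B_{ij}\mathrm u_j(t)\big)$$
over a finite horizon. Let the state, input and terminal sets be compact and convex, and let the stage and terminal costs be strongly convex.

As in [1, Section IV-B], $v_j$ is the state and input trajectory of agent $j$. The set $\mathbb C_i$ consists of the dynamics and initial condition of agent $i$, together with the state, input and terminal constraints on all its copies. Dividing the cost of agent $j$ equally among the holders of its copies gives an instance of Problem II.1.

The constants $\sigma$ and $\Gamma$ and the scaling can be computed from the costs and constraint sets alone. Corollary III.5 therefore gives one iteration count for all feasible initial states. This includes the boundary of the feasible set, where multipliers may fail to exist.

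Let $z=z^\star(\lambda^K)$. The trajectory $z_{ii}$ that agent $i$ plans for itself satisfies its state, input and terminal constraints exactly. Since $\|z_{ij}-z_{jj}\|\le2\epsilon$, these trajectories jointly satisfy the dynamics of each agent $i$ up to an additive disturbance of norm at most
$$2\epsilon\sum_{j\in\mathcal N_i}\big\|[A_{ij}\ B_{ij}]\big\|.$$

### B. Certification of the number of local iterations

As in [1, Section IV-D], we solve the local problems by the projected gradient method, whose iterates are feasible. We use the standard estimate quoted there: for a $\sigma'$-strongly convex function with $L'$-Lipschitz gradient, a projected gradient step of length $1/L'$ multiplies the distance to the minimizer by at most $1-\sigma'/L'$.

**Corollary IV.1.** Let Assumption II.2 hold, and let each $f_i$ be $\sigma$-strongly convex with $L$-Lipschitz gradient on the whole space. Choose the parameters as in Corollary III.5, with an admissible $N$. In Step 2, let every agent perform
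$$J=\left\lceil\frac L\sigma\ln\frac{500T}\epsilon\right\rceil$$
projected gradient steps of length $1/(L+\sum_{j\in\mathcal N_i}w_j^k)$, starting anywhere in $\mathbb C_i$. Then $\lambda^K$ is an $\epsilon$-solution.

*Proof.* The proximal terms add the same number $\sum_{j\in\mathcal N_i}w_j^k$ to $\sigma$ and to $L$. Each step therefore contracts by at least the factor $1-\sigma/L$. Any two points $z,z'\in\mathbb C$ satisfy $\|S_j(z-z')\|\le1$. Hence $\|S_j\delta^k\|\le(1-\sigma/L)^J\le\theta$, and Corollary III.5 applies. $\blacksquare$

The number $J$ is the same in every iteration and grows at most like $\log\log M$.

## V. Worst-case examples

### A. A lower bound for all distributed algorithms

Initially each agent knows the graph and its own $f_i$ and $\mathbb C_i$. In one exchange it may send arbitrary messages to its neighbours, and local computation is unlimited. At the end, agent $i$ outputs $\lambda_i$.

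**Theorem V.1.** Let $0<\epsilon\le\frac1{800}$ and $M\ge1/\epsilon$. There are two instances of Problem II.1 on the same tree with $M$ agents and maximum degree three, such that any algorithm returning an $\epsilon$-solution for both needs at least
$$\frac{\log_2(200\,\epsilon M)}{1600\,\epsilon}$$
exchanges. The instances are quadratic programs with scalar $v_j$ and identity Hessians, and they satisfy Assumption II.2 with $\sigma=\Gamma=1$. With fewer exchanges, a randomized algorithm fails on one of them with probability at least $\frac12$.

*Proof.* Let $\ell=\lfloor1/(800\epsilon)\rfloor$ and $\beta=1-1/(4\ell)$. Let $n$ be the largest integer with $\ell(2^n-1)\le M$; note that $n\ge2$.

*The graph.* Take the complete binary tree with levels $0,\dots,n-1$, and replace each vertex by a path of $\ell$ agents. Join the last agent of each path to the first agents of its two child paths. We call these the core agents. The root $o$ is the first agent of the top path, and $\pi(i)$ is the parent of $i$. The remaining agents form a path attached to one leaf.

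*The instances.* The set $\mathbb C_i$ restricts all entries of $z_i$ to $[-\frac18,\frac18]$. For core agents $i\ne o$ it also imposes
$$z_{ii}=\beta\,z_{i\pi(i)}.\tag{11}$$
For $s=\pm1$, let $f_i=\frac12\|z_i\|^2-\frac s8z_{ii}$ on the paths of level $n-1$, and $f_i=\frac12\|z_i\|^2$ elsewhere. The origin is feasible and $S_jz$ has at most 16 entries, so Assumption II.2 holds.

*The root must know $s$.* Let $\lambda$ be an $\epsilon$-solution and $z=z^\star(\lambda)$. We claim that $s\,z_{oo}>0$. By symmetry, take $s=1$ and suppose that $z_{oo}\le0$.

Two copies of one variable differ by at most $2\epsilon$. Set $\kappa=2\epsilon/(1-\beta)$, so that $\beta\kappa+2\epsilon=\kappa$. Induction from the root using (11) gives
$$z_{ij}\le\kappa\qquad\text{for every core agent }j\text{ and every }i\in\mathcal N_j.\tag{12}$$
Here $\kappa=8\ell\epsilon\le\frac1{100}$.

Let $\xi_j=\beta^{\operatorname{dist}(o,j)}$ on the core and $\xi_j=0$ elsewhere. The vector $E_i\xi$ is nonnegative and satisfies (11) wherever that constraint is imposed. By (12), no upper bound is active on its support. It is therefore a feasible direction at $z_i$, and
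$$\langle\lambda_i,E_i\xi\rangle\le\langle\nabla f_i(z_i),E_i\xi\rangle.\tag{13}$$

Let $W_t$ be the sum of $\xi_j$ over the paths of level $t$. Then $W_{t+1}=2\beta^\ell W_t\ge\frac32W_t$, so $\sum_j\xi_j\le3W_{n-1}$. We sum (13) over $i$, using $E^T\lambda=0$ and $|\mathcal N_j|\le4$:
$$0\le4\kappa\sum_j\xi_j-\tfrac18W_{n-1}\le\big(\tfrac{12}{100}-\tfrac18\big)W_{n-1}<0.$$
This contradiction proves the claim.

*Conclusion.* The two instances differ only at distance $(n-1)\ell$ or more from $o$. With fewer exchanges, $\lambda_o$ has the same distribution in both, and hence so does $z_{oo}$. Its sign is then wrong with probability at least $\frac12$ in one of them. Finally, $\ell\ge1/(1600\epsilon)$, and $\ell\,2^{n+1}>M$ gives $n-1\ge\log_2(200\epsilon M)$. $\blacksquare$

For $M\ge\epsilon^{-2}$ and fixed $\Gamma/\sigma\ge1$, the worst-case complexity thus lies between constant multiples of $\epsilon^{-1}\log M$ and $\epsilon^{-1}\log^2M$. We do not know whether the second logarithm is necessary.

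### B. Lower bounds for AMA, FAMA and ADMM

**Theorem V.2.** Let $0<\epsilon\le\frac1{100}$, let $M=2^n-1$ with $n\ge2$, and let $\bar W=(M/2)^{1-40\epsilon}$. There is a quadratic instance on the complete binary tree with $M$ agents, satisfying Assumption II.2 with $\sigma=\Gamma=1$ and with condition number 4, for which reaching an $\epsilon$-solution takes

- at least $\bar W/15$ iterations of AMA;
- at least $\sqrt{\bar W}/20$ iterations of FAMA;
- at least $\sqrt{\bar W}/20$ iterations of ADMM, for every penalty $\tau>0$.

*Proof.* Give each agent a scalar variable. Restrict all copies to $[-\frac19,\frac19]$, impose (11) with $\beta=1-20\epsilon$ at every $i\ne o$, and impose $z_{oo}=0$ at the root. The costs are $\frac12\|z_i\|^2-z_{ii}$.

The root also owns a second scalar $x$, which is decoupled from all other variables. Its three copies $x_i\in[-\frac19,\frac19]$ have costs $\frac{c_i}2(x_i-\frac1{20})^2$, with $c_o=4$ and $c_i=1$ for the two children. The vector $S_jz$ has at most 17 entries, and Assumption II.2 holds.

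*A large multiplier is necessary.* Let $\lambda$ be an $\epsilon$-solution. Inequality (12) holds for the first variables, with $\kappa=\frac1{10}<\frac19$. Define $\xi$ as before, with zero in the coordinate $x$, and let $W=\sum_j\xi_j$. Then (13) holds for all $i\ne o$. Summing and using $E^T\lambda=0$ gives
$$\langle\lambda_o,E_o\xi\rangle\ge(W-1)-4\kappa W\ge W/5,$$
where we used $W\ge1+2\beta\ge2.6$.

The vector $E_o\xi$ has three nonzero entries, each in $(0,1]$. Moreover, $W\ge(2\beta)^{n-1}\ge\bar W$, because $\log_2\beta\ge-40\epsilon$. Hence some entry of $\lambda$ is at least $\bar W/15$.

*AMA and FAMA.* Every entry of $Ev^k-z^k$ in (3) has magnitude at most $\frac29$, and $\tau\le1$. For AMA, the entries of $\lambda^k$ are therefore at most $k$. For FAMA, induction bounds the entries of $\lambda^k-\lambda^{k-1}$ by $\frac29k$. Those of $\lambda^k$ and $\hat\lambda^k$ are then at most $k^2$. This proves the first two claims.

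*ADMM.* Let $\nu_i^k$ be the multipliers of the copies $x_i^k$, and let $\bar x^k$ be the mean of these copies. We show by induction that, for $1\le k\le\tau/100$,
$$|x_i^k|\le k/\tau,\qquad\nu_i^k=G_i^k-\bar G^k,\qquad|\nu_i^k|\le\tfrac12,$$
where $G_i^k=c_i(x_i^k-\frac1{20})$ and $\bar G^k$ is the mean of the $G_i^k$.

The initialization or the induction hypothesis gives $|\bar x^{k-1}|\le(k-1)/\tau$ and $|\nu_i^{k-1}|\le\frac12$. The unconstrained local minimizer then satisfies
$$|x_i^k-\bar x^{k-1}|=\frac{|\nu_i^{k-1}-c_i(\bar x^{k-1}-\frac1{20})|}{c_i+\tau}\le\frac1\tau.$$
Thus $|x_i^k|\le k/\tau\le0.01$, and the box is inactive. Stationarity and (3) give $\nu_i^k=G_i^k+\tau(\bar x^k-\bar x^{k-1})$. The $\nu_i^k$ sum to zero, so $\nu_i^k=G_i^k-\bar G^k$. Since $G_i^k\in[-0.24,-0.04]$, the induction is complete.

For these $k$ we have $-\bar G^k\in[0.08,0.12]$. The copies of $x$ in $z^\star(\lambda^k)$ are the projections of $x_i^k-\bar G^k/c_i$ onto the box. This value is at most $0.04$ at the root and at least $0.07$ at its children. The difference exceeds $2\epsilon$, so $\lambda^k$ is not an $\epsilon$-solution.

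Success at iteration $k$ therefore requires both $\tau<100k$ and $\frac29\tau k\ge\bar W/15$. Together these give $k\ge\sqrt{\bar W}/20$. $\blacksquare$

**Remark V.3.** In [1, Section IV-C], a linear rate depending only on the condition number of the costs is stated for AMA. Its derivation uses a quadratic expression for the dual function, which is valid when there are no local constraints. With local constraints that rate does not hold. In the instance above, solving the optimality conditions from the leaves upwards gives an optimal multiplier with entries of size at most $M$. The stated rate would then yield an $\epsilon$-solution in $O(\log(M/\epsilon))$ iterations, contradicting Theorem V.2.

## VI. Appendix

### A. Proof of Lemma III.2

We drop the indices $j$ and $k$, and mark quantities of iteration $k+1$ by $+$. Define
$$h=\frac{m^2\nabla\chi(y)}{2w},\qquad a=D\tilde z-\gamma y=y^+-y,\qquad b=wQ\tilde z-q=q^+-\alpha q.$$
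By (4), $h$ and $a$ lie in the range of $\Pi$, while $q$ and $b$ lie in its kernel. Also $\|a\|\le1$.

Since $m^2\chi(y)\le w^2$, we have
$$\|h\|^2\le\frac{m^4\chi(y)^2}{4w^2}\le m^2\chi(y).$$
Hence $\|q-h\|^2=\|q\|^2+\|h\|^2\le w^2$. From $u=(q-h)+w(\gamma y-S\tilde z)$ we obtain $\|u\|\le2w$.

For the second claim, the definitions give
$$u=-(h+wa)-b,\qquad S\tilde z-\gamma y^+=\alpha a+\frac{q+b}w.$$
By orthogonality,
$$-\langle u,S\tilde z-\gamma y^+\rangle=\alpha\langle h,a\rangle+\alpha w\|a\|^2+\frac{\langle q,b\rangle+\|b\|^2}w.\tag{14}$$

On the other hand, $m^+=\alpha m$, and (1) gives
$$\begin{aligned}(w^+)^2&=\|\alpha q+b\|^2+\alpha^2m^2\chi(y+a)\\&\le\alpha^2w^2+2\alpha\langle q,b\rangle+\|b\|^2+2\alpha^2w\langle h,a\rangle+\alpha^2w^2\|a\|^2.\end{aligned}$$
The inequality $2\alpha w\,w^+\le(w^+)^2+\alpha^2w^2$ now yields
$$w^+-\alpha w\le\alpha\langle h,a\rangle+\frac{\alpha w}2\|a\|^2+\frac{\langle q,b\rangle}w+\frac{\|b\|^2}{2\alpha w}.$$
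Since $2\alpha\ge1$, the right-hand side is at most that of (14). $\blacksquare$

### B. Proof of Lemma III.3

Let $\Phi$ multiply the block $z_i$ by $\phi_i$. For $i\in\mathcal N_j$ we have $|\phi_i-\phi_j|\le\theta\phi_j$. Thus, for every $x$,
$$\|S_j\Phi x-\phi_jS_jx\|\le\theta\phi_j\|S_jx\|.\tag{15}$$
We again drop the index $k$.

*Proof of (6).* Convexity of $F_i^\star$ and (2) give
$$e_i\ge\tfrac\sigma2\|\bar z_i-z_i^\star(\lambda_i)\|^2+\langle\bar g_i-\lambda_i,z_i^\star(\lambda_i)\rangle.$$
We multiply by $\phi_i$ and sum. By (15), $z^\star(\lambda)\in\mathbb C$ and $\|q_j\|\le w_j$, the inner products contribute
$$-\gamma\sum_j\langle q_j,S_j\Phi z^\star(\lambda)\rangle\ge-\frac{1+\theta}2\,\gamma\sum_j\phi_jw_j.$$
Adding $\gamma\sum_j\phi_jw_j$ and using $\frac{1-\theta}2\ge\frac{19}{40}$ proves (6).

*Proof of (7).* Define
$$\tilde g=\lambda+\sum_jS_j^Tu_j,\qquad g=\tilde g+\sum_jw_jS_j^TS_j\delta=\lambda+\sum_jw_jS_j^T(p_j-S_jz).$$
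The optimality condition of Step 2 is $g_i\in\partial F_i(z_i)$. Equivalently,
$$F_i(z_i)+F_i^\star(g_i)=\langle g_i,z_i\rangle.$$
Let $\hat z=z^\star(\tilde g)\in\mathbb C$. Convexity gives $F_i^\star(\tilde g_i)\le F_i^\star(g_i)-\langle g_i-\tilde g_i,\hat z_i\rangle$, and therefore
$$F_i(z_i)+F_i^\star(\tilde g_i)\le\langle\tilde g_i,z_i\rangle+\langle g_i-\tilde g_i,z_i-\hat z_i\rangle.\tag{16}$$

From Section VI-A, $(I-\Pi_j)u_j=\alpha q_j-q_j^+$. Hence
$$\alpha\bar g+\gamma\tilde g=\lambda+\gamma\sum_jS_j^T(\Pi_ju_j-q_j^+)=\bar g^+.$$
We also have $\bar z^+=\alpha\bar z+\gamma z$. Convexity of $F_i$ and $F_i^\star$, together with (16), gives
$$e_i^+\le\alpha e_i+\gamma\langle\tilde g_i-\lambda_i,z_i\rangle+\gamma\langle g_i-\tilde g_i,z_i-\hat z_i\rangle-\langle\lambda_i^+-\lambda_i,\bar z_i^+\rangle.$$
We multiply by $\phi_i$, sum, and insert $\lambda^+-\lambda=\gamma\sum_jD_j^Tu_j$:
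$$\sum_i\phi_i(e_i^+-\alpha e_i)\le\gamma\sum_j\Big[\langle u_j,\,S_j\Phi z-D_j\Phi\bar z^+\rangle+w_j\langle S_j\delta,\,S_j\Phi(z-\hat z)\rangle\Big].\tag{17}$$

The points $z$, $\hat z$ and $\bar z^+$ lie in $\mathbb C$. By (5), (15) and Assumption III.1,
$$\begin{aligned}\|S_j\Phi z-\phi_jS_j\tilde z\|&\le\phi_j(\theta/2+\bar\delta),\\\|D_j\Phi\bar z^+-\phi_j\gamma y_j^+\|&\le\phi_j(\theta/2+\bar\delta),\\\|S_j\Phi(z-\hat z)\|&\le\phi_j(1+\theta).\end{aligned}$$
By Lemma III.2, the $j$th bracket in (17) is therefore at most
$$\phi_j\Big[\alpha w_j-w_j^++2w_j(\theta+2\bar\delta)+w_j\bar\delta(1+\theta)\Big].$$
Consequently,
$$V^+\le\alpha V+\big(2\theta+(5+\theta)\bar\delta\big)\,\gamma\sum_j\phi_jw_j.$$
By (6), $\gamma\sum_j\phi_jw_j\le\frac{40}{19}V$. For $\theta\le\frac1{20}$ we have $\frac{40}{19}\big(2\theta+(5+\theta)\bar\delta\big)\le5\theta+12\bar\delta=\eta$. This proves (7). $\blacksquare$
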